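\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Direct Convergence Proof for Distributed Optimization\\ with Coupling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof that the Relaxation and Successive
Distributed Decomposition method of Notarnicola and Notarstefano converges in
objective value, under the original assumptions. The local optimality conditions
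yield one inequality, which we apply first to an optimal point and then to the
best iterate in a time window. The argument needs no auxiliary dual problem, no
value function and no convergence theorem for subgradient methods. It also gives
an explicit bound on the error of the current iterate.
\end{abstract}

\section{Introduction}

When the agents of a network share a limited resource, each has its own cost and
decision variable, and a common constraint ties the decisions together.
\citet{NN18} introduce for such problems the Relaxation and Successive
Distributed Decomposition method (RSDD). Their main theorem, stated there without
proof, is that the total penalized cost of the iterates converges to the optimal
cost. \citet{NN20} give a proof, for a variant with scalar slack variables, by
identifying RSDD with a subgradient method on the dual of a restricted dual
problem. The method is also presented in the tutorial of \citet{NNC19}.
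\citet{CFNN21} extend it to random graphs and analyze it as a primal
decomposition scheme. Specialized to a fixed graph, theirs is the simplest
earlier proof that we know. Both proofs construct a convex function of the edge
variables, determine its minimum and its subgradients, and then appeal to the
convergence theory of the subgradient method.

The contribution of this paper is a proof that works directly with the iterates.
The usual telescoping estimate shows that the best cost in a long time window is
nearly optimal. The difficulty is that the cost is not monotone, while the
theorem concerns the whole sequence. We resolve this by using the same estimate
a second time, centered at the best iterate of the window. The later iterates of
the window cost at least as much, which forces them to stay close to the best
one. They therefore cannot cost much more.

The ingredients have precedents. The telescoping estimate is classical
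\citep[Section~8.2]{BNO03}. Centering it at an earlier iterate is a device from
last-iterate analysis, used by \citet{SZ13} and refined by \citet{ZG23}.
\citet{BCCP26} split the error of the last iterate at the best iterate, as we do.
They treat constant step-sizes, for which they bound the gap by a
dimension-dependent geometric argument. With square-summable step-sizes the
Cauchy--Schwarz inequality turns out to be enough.

Section~\ref{sec:setup} describes the problem and the algorithm and recalls
Lagrange multipliers. Section~\ref{sec:towards} proves two short lemmas.
Section~\ref{sec:convergence} proves the theorem, draws some consequences, and
compares the argument with the earlier ones.

\section{Distributed Set-up and Preliminaries}
\label{sec:setup}

In this section we fix the setting of \citet{NN18} and recall the one fact from
duality theory that we use.

\subsection{Problem and Algorithm}

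Agent $i\in\{1,\dots,N\}$ has a set $X_i\subseteq\R^{n_i}$ and functions
$f_i:\R^{n_i}\to\R$ and $g_i:\R^{n_i}\to\R^S$. Write
$X=X_1\times\dots\times X_N$, $f(x)=\sum_i f_i(x_i)$ and $g(x)=\sum_i g_i(x_i)$.
The problem is
\begin{equation}
  \min_{x\in X}\ f(x)\qquad\text{subj. to}\quad g(x)\preceq 0,
  \label{eq:primal}
\end{equation}
where $\preceq$ and $\prec$ are meant componentwise.

\begin{assumption}\label{ass:convex}
The sets $X_i$ are nonempty, compact and convex. The functions $f_i$ and all
components of the functions $g_i$ are convex.
\end{assumption}

\begin{assumption}\label{ass:slater}
Some $\bar x\in X$ satisfies $g(\bar x)\prec 0$.
\end{assumption}

These assumptions hold throughout. Real-valued convex functions on $\R^n$ are
continuous, so \eqref{eq:primal} has a solution $x^\star$. We put
$f^\star=f(x^\star)$. The dual problem is
\begin{equation}
  \max_{\mu\succeq0}\ q(\mu),\qquad
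  q(\mu):=\min_{x\in X}\big(f(x)+\mu^\top g(x)\big).
  \label{eq:dual}
\end{equation}

The agents are the nodes of a connected undirected graph. Its edge set
$\mathcal E$ contains both orientations of each edge, and $\mathcal N_i$ is the
set of neighbors of $i$. For $\Lambda=(\lambda_{ij})_{(i,j)\in\mathcal E}$ with
$\lambda_{ij}\in\R^S$, let
\[
  y_i(\Lambda):=\sum_{j\in\mathcal N_i}(\lambda_{ij}-\lambda_{ji}).
\]

RSDD uses a penalty $M>0$ and step-sizes $\gamma_t\ge0$, and starts from an
arbitrary $\Lambda^0$. At iteration $t\ge0$, agent $i$ computes any primal-dual
optimal pair $((x_i^t,\rho_i^t),\mu_i^t)$, in the sense of
Definition~\ref{def:pair} below, of
\begin{equation}
  \min_{x_i\in X_i,\ \rho_i\succeq0}\ f_i(x_i)+M\one^\top\rho_i
  \qquad\text{subj. to}\quad g_i(x_i)+y_i(\Lambda^t)-\rho_i\preceq0 .
  \label{eq:local}
\end{equation}
The edge variables are then updated by
\begin{equation}
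  \Lambda^{t+1}=\Lambda^t-\gamma_t d^t,\qquad
  d^t:=(\mu_i^t-\mu_j^t)_{(i,j)\in\mathcal E}.
  \label{eq:update}
\end{equation}
(\citet{NN18} give the solution of \eqref{eq:local} the index $t+1$. The shift
does not affect limits.)

\subsection{Preliminaries on Lagrange Multipliers}

Consider the problem of minimizing $\phi(z)$ over $z\in Z$ subject to
$h(z)\preceq0$, with Lagrangian $\mathcal L(z,\nu)=\phi(z)+\nu^\top h(z)$.

\begin{definition}\label{def:pair}
A \emph{primal-dual optimal pair} consists of $\hat z\in Z$ and
$\hat\nu\succeq0$ such that
$\mathcal L(\hat z,\nu)\le\mathcal L(\hat z,\hat\nu)\le\mathcal L(z,\hat\nu)$
for all $z\in Z$ and $\nu\succeq0$.
\end{definition}

For such a pair $\mathcal L(\hat z,\cdot)$ is bounded above on $\nu\succeq0$, so
$h(\hat z)\preceq0$. Taking $\nu=0$ gives
\begin{equation}
  \phi(\hat z)\le\phi(z)+\hat\nu^\top h(z)\qquad\text{for all }z\in Z.
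  \label{eq:multiplier}
\end{equation}
The existence of multipliers is classical \citep[Proposition~5.3.1]{B99}. We
include the usual proof for completeness.

\begin{proposition}\label{prop:slater}
Let $Z$, $\phi$ and the components of $h$ be convex, and let $h(\bar z)\prec0$
for some $\bar z\in Z$. Then every minimizer $\hat z$ belongs to a primal-dual
optimal pair.
\end{proposition}

\begin{proof}
The convex set
$\{(a,b): a>\phi(z)-\phi(\hat z),\ b\succeq h(z)\text{ for some }z\in Z\}$
does not contain the origin. By the separating hyperplane theorem,
$\alpha a+\hat\nu^\top b\ge0$ on this set for some $(\alpha,\hat\nu)\ne0$. The
set is stable under increasing any coordinate, so $(\alpha,\hat\nu)\succeq0$.
Letting $a$ decrease to $\phi(z)-\phi(\hat z)$ gives
$\alpha(\phi(z)-\phi(\hat z))+\hat\nu^\top h(z)\ge0$ on $Z$. The choice
$z=\bar z$ rules out $\alpha=0$, so we may scale to $\alpha=1$. The choice
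$z=\hat z$ gives $\hat\nu^\top h(\hat z)=0$. Thus
$\mathcal L(\hat z,\nu)\le\phi(\hat z)=\mathcal L(\hat z,\hat\nu)\le
\mathcal L(z,\hat\nu)$.
\end{proof}

In particular RSDD is well defined. Problem \eqref{eq:local} is strictly feasible
for large $\rho_i$, and it has a minimizer because eliminating $\rho_i$ leaves a
continuous function on the compact set $X_i$.

Applied to \eqref{eq:primal}, the proposition gives $\hat\nu\succeq0$ with
$q(\hat\nu)\ge f^\star$. Every solution $\mu^\star$ of \eqref{eq:dual} therefore
has $q(\mu^\star)\ge f^\star$, that is,
\begin{equation}
  f^\star\le f(x)+\mu^{\star\top}g(x)\qquad\text{for all }x\in X.
  \label{eq:global}
\end{equation}

\section{Towards a Direct Convergence Proof}
\label{sec:towards}

In this section we introduce the points with which the iterates will be compared,
and then derive the comparison.

\subsection{Admissible Triples}

Call $(x,\rho,\Lambda)$ \emph{admissible} if
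\[
  x_i\in X_i,\qquad \rho_i\succeq0,\qquad g_i(x_i)+y_i(\Lambda)\preceq\rho_i
  \qquad\text{for all }i,
\]
and call $f(x)+M\sum_i\one^\top\rho_i$ its \emph{cost}. Each iterate
$(x^t,\rho^t,\Lambda^t)$ is admissible, and we denote its cost by $J_t$.

Since $\mathcal E$ contains both orientations of each edge, for all
$\mu_1,\dots,\mu_N\in\R^S$ we have
\begin{equation}
  \sum_i\mu_i^\top y_i(\Lambda)
  =\sum_{(i,j)\in\mathcal E}(\mu_i-\mu_j)^\top\lambda_{ij}.
  \label{eq:parts}
\end{equation}

\begin{lemma}\label{lem:admissible}
There is a $\Lambda^\star$ such that $(x^\star,0,\Lambda^\star)$ is admissible.
If $\mu^\star$ solves \eqref{eq:dual}, then the cost $c$ of any admissible triple
$(x,\rho,\Lambda)$ satisfies
\begin{equation}
  c-f^\star\ge\big(M-\|\mu^\star\|_\infty\big)\sum_i\one^\top\rho_i .
  \label{eq:lower}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:parts} and connectivity, $(\mu_i)_i$ is orthogonal to the range of
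the linear map $\Lambda\mapsto(y_i(\Lambda))_i$ exactly when all $\mu_i$ are
equal. So this range is $\{(v_i)_i:\sum_i v_i=0\}$. Choose $\Lambda^\star$ with
$y_i(\Lambda^\star)=g(x^\star)/N-g_i(x_i^\star)$. Since $g(x^\star)\preceq0$,
this proves the first claim. Adding the constraints of an admissible triple gives
$g(x)\preceq\sum_i\rho_i$. Then \eqref{eq:global} yields
$f^\star\le f(x)+\|\mu^\star\|_\infty\sum_i\one^\top\rho_i$, which is
\eqref{eq:lower}.
\end{proof}

\subsection{A Comparison Inequality}

Let $\|\cdot\|$ be the Euclidean norm and put $G:=M\sqrt{S|\mathcal E|}$.

\begin{lemma}\label{lem:compare}
We have $\|d^t\|\le G$ for all $t$. For every admissible triple
$(x,\rho,\Lambda)$ of cost $c$ and all $0\le s\le t$,
\begin{gather}
  J_t-c\le(d^t)^\top(\Lambda^t-\Lambda),
  \label{eq:compare}\\
  \|\Lambda^t-\Lambda\|^2+2\sum_{k=s}^{t-1}\gamma_k(J_k-c)
  \le\|\Lambda^s-\Lambda\|^2+G^2\sum_{k=s}^{t-1}\gamma_k^2 .
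  \label{eq:telescope}
\end{gather}
\end{lemma}

\begin{proof}
For problem \eqref{eq:local}, inequality \eqref{eq:multiplier} says that, for all
$x_i\in X_i$ and $\rho_i\succeq0$,
\[
  f_i(x_i^t)+M\one^\top\rho_i^t\le f_i(x_i)+M\one^\top\rho_i
  +(\mu_i^t)^\top\big[g_i(x_i)+y_i(\Lambda^t)-\rho_i\big].
\]
Letting each component of $\rho_i$ in turn tend to infinity shows that
$\mu_i^t\preceq M\one$. As $\mu_i^t\succeq0$, we get $\|d^t\|\le G$. For an
admissible triple the square bracket is $\preceq y_i(\Lambda^t-\Lambda)$, so
summing over $i$ and using \eqref{eq:parts} gives \eqref{eq:compare}. By
\eqref{eq:update} and \eqref{eq:compare},
\[
  \|\Lambda^{k+1}-\Lambda\|^2
  \le\|\Lambda^k-\Lambda\|^2-2\gamma_k(J_k-c)+G^2\gamma_k^2,
\]
and summing over $s\le k<t$ gives \eqref{eq:telescope}.
\end{proof}

\section{Analysis of the RSDD Method}
\label{sec:convergence}

In this section we obtain the theorem by applying Lemma~\ref{lem:compare} to two
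admissible triples.

\subsection{Convergence}

\begin{assumption}\label{ass:step}
The step-sizes $\gamma_t\ge0$ satisfy $\sum_t\gamma_t=\infty$ and
$\sum_t\gamma_t^2<\infty$.
\end{assumption}

The limit below is the main theorem of \citet{NN18}. The explicit bound comes
from the present proof.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex}, \ref{ass:slater} and~\ref{ass:step} hold, let
$\mu^\star$ solve \eqref{eq:dual}, and let $M>\|\mu^\star\|_\infty$. Then every
sequence generated by RSDD satisfies
\[
  J_t=\sum_{i=1}^N\big(f_i(x_i^t)+M\one^\top\rho_i^t\big)\longrightarrow f^\star .
\]
More precisely, put
$C:=\frac12\big(\|\Lambda^0-\Lambda^\star\|^2+G^2\sum_{k\ge0}\gamma_k^2\big)$.
Whenever $0\le r\le t$ and $\sum_{k=r}^t\gamma_k>0$,
\begin{equation}
  0\le J_t-f^\star\le\frac{C}{\sum_{k=r}^t\gamma_k}
  +G^2\Big(\sum_{k\ge r}\gamma_k^2\Big)^{1/2}.
  \label{eq:bound}
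\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:lower}, $J_k\ge f^\star$ for all $k$. Let $s$ be an index that
minimizes $J_k$ over $r\le k\le t$.

First compare with $(x^\star,0,\Lambda^\star)$, whose cost is $f^\star$.
Inequality \eqref{eq:telescope} between times $0$ and $t+1$ gives
\[
  (J_s-f^\star)\sum_{k=r}^t\gamma_k\le\sum_{k=0}^t\gamma_k(J_k-f^\star)\le C .
\]

Next compare with $(x^s,\rho^s,\Lambda^s)$, whose cost is $J_s$. In
\eqref{eq:telescope} between times $s$ and $t$, the sum on the left is
nonnegative by the choice of $s$, and the first term on the right is zero. Hence
$\|\Lambda^t-\Lambda^s\|^2\le G^2\sum_{k\ge r}\gamma_k^2$. By \eqref{eq:compare}
and the Cauchy--Schwarz inequality,
\[
  J_t-J_s\le G\,\|\Lambda^t-\Lambda^s\|
  \le G^2\Big(\sum_{k\ge r}\gamma_k^2\Big)^{1/2}.
\]

The two displays give \eqref{eq:bound}. Letting $t\to\infty$ and then
$r\to\infty$ proves that $J_t\to f^\star$.
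\end{proof}

\subsection{Consequences}

The primal recovery property of \citet{NN20} follows at once, in a quantitative
form.

\begin{corollary}\label{cor:recovery}
In the setting of Theorem~\ref{thm:main}, put
$\varepsilon_t:=(J_t-f^\star)/(M-\|\mu^\star\|_\infty)$. Then
\[
  g(x^t)\preceq\varepsilon_t\one,\qquad |f(x^t)-f^\star|\le M\varepsilon_t,
\]
and every limit point of $\{x^t\}$ solves \eqref{eq:primal}. If
$\gamma_t=\gamma_0(t+1)^{-a}$ with $\gamma_0>0$, then
$\varepsilon_t=O(t^{a-1}+t^{1/2-a})$ for $\frac12<a<1$, and
$\varepsilon_t=O(1/\log t)$ for $a=1$.
\end{corollary}

\begin{proof}
By \eqref{eq:lower}, $\sum_i\one^\top\rho_i^t\le\varepsilon_t$. Hence
$g(x^t)\preceq\sum_i\rho_i^t\preceq\varepsilon_t\one$. Also,
$f(x^t)-f^\star=(J_t-f^\star)-M\sum_i\one^\top\rho_i^t$ is a difference of two
numbers in $[0,M\varepsilon_t]$. The claim on limit points follows because
$\varepsilon_t\to0$, $X$ is closed, and $f$ and $g$ are continuous. For the
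rates, use \eqref{eq:bound} with $r=\lfloor t/2\rfloor$ if $a<1$, and with
$r=\lfloor\sqrt t\rfloor$ if $a=1$.
\end{proof}

We do not claim that these rates are sharp.

\begin{remark}
In the variant of \citet{NN20}, the slack is $\rho_i\one$ with a scalar
$\rho_i\ge0$, the penalty is $M\rho_i$, and $M>\|\mu^\star\|_1$. Only two lines of
our lemmas change. The right side of \eqref{eq:lower} becomes
$(M-\|\mu^\star\|_1)\sum_i\rho_i$, and letting $\rho_i\to\infty$ in
Lemma~\ref{lem:compare} gives $\one^\top\mu_i^t\le M$, which still implies
$\|d^t\|\le G$. So the same proof gives both parts of their Theorem~II.6.
\end{remark}

\subsection{Comparison with Earlier Proofs}

The proof of \citet{NN20} restricts the dual problem, replicates its variable over
the graph and dualizes again, with a second strong duality theorem. A further
duality step matches the subgradients of the resulting function with the
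multipliers of \eqref{eq:local}. None of these steps occurs above.

The proof of \citet{CFNN21} is closer to ours, and the range computation in
Lemma~\ref{lem:admissible} is the standard fact recorded in their Lemma~IV.1. On
a fixed graph their probabilistic arguments are unnecessary, and three further
components remain.
\begin{enumerate}
\item An exact penalty theorem and the equivalence with a master problem (their
  Lemmas~II.7 and~II.8) identify the limit. We need only the elementary penalty
  estimate \eqref{eq:lower} and one admissible triple.
\item The local value functions are treated as convex functions, and sensitivity
  theory identifies their subgradients. We need only \eqref{eq:compare}. It plays
  the role of the subgradient inequality, but is read directly from
  Definition~\ref{def:pair}.
\item The convergence theory of the subgradient method handles the whole sequence
  (their Theorem~III.2). The textbook argument \citep[Section~8.2]{BNO03} shows
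  that the iterates are bounded and extracts a convergent subsequence. It then
  identifies the limit as a minimizer, upgrades to convergence of all iterates,
  and returns to the costs by continuity. The second display in the proof of
  Theorem~\ref{thm:main} replaces all of this.
\end{enumerate}
The third item is the main simplification. It also avoids the separate lemma on
slowly varying sequences that \citet{AIS98} use for a similar purpose. The
textbook argument shows in addition that $\Lambda^t$ converges, which the theorem
does not assert, but it gives no bound on the current error.

After Section~\ref{sec:setup}, our proof of Theorem~\ref{thm:main} uses neither
convexity, nor compactness, nor continuity. These serve only to provide
$x^\star$, inequality \eqref{eq:global} and the local primal-dual pairs.

\section{Conclusions}

We have proved the convergence of RSDD from the saddle-point inequality that
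defines its local step. Comparison with an optimal point controls the best cost
in a window, and comparison with the best iterate controls the last one. The same
two estimates bound the cost error and the constraint violation of the current
iterate.

\end{document}
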